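# A Short Proof of Linear Convergence for Gradient Expected Sarsa(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2020) state that Gradient Expected Sarsa(λ) (GES(λ)) converges linearly with explicit constant step-sizes. We show that this statement is false as printed, for two independent reasons: it omits the sampling noise, and one weight in its potential has the wrong scale. We then prove the corrected theorem, for true gradients and a rescaled weight, with the same step-sizes and twice the stated decrease per step. The proof adds two elementary inequalities and uses no outside result. Furthermore, for true gradients and the algorithm's initialization, the printed error bound holds unchanged at every time except $t=1$. Finally, the sampled algorithm with small step-sizes and bounded traces converges linearly up to an additive error, which cannot be removed.

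## Introduction

GES(λ) estimates the value function of a target policy from off-policy data with linear features. It performs gradient descent-ascent on a quadratic saddle-point problem that is strongly concave in the dual variable and only linear in the primal one. The main result of Yang et al. (2020, Theorem 2) is that a weighted sum of two squared errors contracts at every step.

Their proof cites Theorem 3.1 of Du and Hu (2019). That theorem concerns exact gradients and unsquared errors, whereas the claim concerns sampled gradients and squared errors. (The abstract of the AAAI 2021 version does restrict the claim to true gradients. Our numbering and formulas refer to the arXiv version.) This leaves three questions: 1) which part of the claim is true; 2) how directly it can be proved; 3) what remains under sampling.

**Our Main Works.** Examples 1 and 2 show that the printed theorem has no proof, so we prove a corrected one.

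Theorem 1 is that correction. We expand the primal error by the polarization identity, which produces a negative multiple of $\|\omega_t\|^2$. The best response of the dual player moves by at most a small multiple of $\|\omega_t\|$, so this negative term pays for the movement. The whole argument is Appendix A.1.

Two supplements, neither needed for Theorem 1, recover more of the original claim. Theorem 2 keeps the printed weight, and Theorem 3 treats sampled gradients.

### Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For $N\succ0$, let $\langle u,v\rangle_N=u^\top Nv$ and $\|u\|_N^2=\langle u,u\rangle_N$. The condition number $\kappa(\cdot)$ is the ratio of the largest to the smallest singular value. The matrix $A$ below is not symmetric, so we measure it by its extreme singular values $\sigma_{\max}$ and $\sigma_{\min}$, as in Appendix C.3 of Yang et al.

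## Preliminary

Consider a finite Markov decision process with expected reward $R$, discount $\gamma\in(0,1)$ and trace parameter $\lambda\in[0,1]$. Let $P^\pi$ and $P^\mu$ be the transition matrices on state-action pairs under the target policy $\pi$ and the behavior policy $\mu$. The trajectory $X_t=(S_t,A_t)$ follows $\mu$, and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. The features $\phi(s,a)\in\mathbb R^p$ form the rows of $\Phi$, and $\phi_t=\phi(X_t)$.

**Assumption 1 (Ergodicity).** The chain $P^\mu$ is irreducible. Its stationary distribution is $\xi>0$, and $\Xi=\operatorname{diag}(\xi)$.

Define
$$A=\Phi^\top\Xi(I-\gamma\lambda P^\pi)^{-1}(\gamma P^\pi-I)\Phi,\qquad b=\Phi^\top\Xi(I-\gamma\lambda P^\pi)^{-1}R,\qquad M=\Phi^\top\Xi\Phi .$$

**Assumption 2 (Boundedness).** Features and rewards are bounded, and $\rho_t\le\rho_{\max}$.

**Assumption 3 (Solvability).** $A$ is invertible and $\Phi$ has rank $p$.

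Thus $M\succ0$, and $(A\theta+b)^\top\omega-\frac12\|\omega\|_M^2$ has the unique saddle point $\theta^\star=-A^{-1}b$, $\omega^\star=0$.

**True-Gradient Update.** Descent in $\theta$ and ascent in $\omega$ give
$$\omega_{t+1}=\omega_t+\beta(A\theta_t+b-M\omega_t),\qquad \theta_{t+1}=\theta_t-\alpha A^\top\omega_t. \tag{1}$$

**Sampled Update.** GES(λ) starts from $\theta_0=\omega_0=e_{-1}=0$ and keeps the trace $e_t=\gamma\lambda\rho_te_{t-1}+\phi_t$. It runs (1) with $A,b,M$ replaced by
$$\hat A_t=e_t\big(\gamma\,\mathbb E_\pi[\phi(S_{t+1},\cdot)]-\phi_t\big)^\top,\qquad \hat b_t=R_{t+1}e_t,\qquad \hat M_t=\phi_t\phi_t^\top .$$

**Step-Sizes and Potential.** Let $m=\lambda_{\min}(M)$, $L=\lambda_{\max}(M)$, and
$$c=\kappa(M)\kappa^2(A),\qquad r=\frac{\sigma_{\max}}m,\qquad \nu=2cr,\qquad \eta=\frac1{12\kappa^3(M)\kappa^4(A)}.$$
The step-sizes of Yang et al. are
$$\alpha=\frac{m}{(L+m)(\sigma_{\max}^2/m+\nu\sigma_{\max})},\qquad \beta=\frac2{L+m}. \tag{2}$$
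The best response to $\theta_t$ is $\bar\omega_t=M^{-1}(A\theta_t+b)$, which they write as $\nabla g^\star(A\theta_t)$. For a weight $w>0$, put
$$D_t(w)=w\|\theta_t-\theta^\star\|^2+\|\omega_t-\bar\omega_t\|^2 .$$

## Counterexamples to the Printed Statement

In this section, we show why the statement must change. Theorem 2 of Yang et al. asserts that, under Assumptions 1–3, GES(λ) with step-sizes (2) satisfies
$$\mathbb E[D_{t+1}(\nu)]\le(1-\eta)\,\mathbb E[D_t(\nu)], \tag{3}$$
$$\mathbb E\|\theta_t-\theta^\star\|^2\le\nu^{-1}(1-\eta)^t\,\mathbb E[D_0(\nu)]. \tag{4}$$

Both examples have one state, two actions, uniform $\mu$, arbitrary $\pi$, $\phi\equiv1$ and $\lambda=0$. All three assumptions hold, and
$$\hat A_t=A=\gamma-1,\qquad \hat M_t=M=1,\qquad \nu=2(1-\gamma),\qquad \eta=\tfrac1{12}.$$

**Example 1 (Sampling Noise).** Give the two actions rewards $+1$ and $-1$. Then $b=\theta^\star=0$, so $D_0(w)=0$ for every $w$. For any constant step-sizes $\alpha,\beta>0$, the iterate $\theta_{t+2}$ equals $\alpha\beta(1-\gamma)R_{t+1}$ plus a function of $R_1,\dots,R_t$. The rewards are independent uniform signs, so
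$$\mathbb E\|\theta_t-\theta^\star\|^2\ge\alpha^2\beta^2(1-\gamma)^2\qquad\text{for all }t\ge2 .$$
Hence (3) and (4) fail, and no other weight, rate or constant step-size restores them.

**Example 2 (The Weight).** Give both actions reward $1$, and take $\gamma=0.9$. There is no noise, so GES(λ) coincides with (1). We have $\theta^\star=10$, $\nu=0.2$ and $\beta=1$. The first step gives $\theta_1=0$ and $\omega_1=\bar\omega_1=\bar\omega_0=1$. Therefore
$$D_0(\nu)=21,\qquad D_1(\nu)=20>\tfrac{11}{12}\cdot21 ,$$
which contradicts (3). At $t=1$, inequality (4) reads $100\le96.25$.

The second failure comes from scaling. Multiplying $A$ by a constant and dividing $\theta$ by it preserves (1)–(2). So the weight of a *squared* primal error should be quadratic in $A$, while $\nu$ is linear in $A$.

## Finite-Time Performance Analysis

In this section, we state the corrected theorem and then the two supplements.

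### Linear Convergence Rate

**Theorem 1.** *Under Assumptions 1 and 3, run (1) with step-sizes (2) from any initial point. Let $w=r^2$, or more generally let*
$$\frac{r^2}{4c}\le w\le4\kappa^2(A)\,r^2 .$$
*Then, for all $t\ge0$,*
$$D_{t+1}(w)\le\Big(1-\frac1{6\kappa^3(M)\kappa^4(A)}\Big)D_t(w).$$
*Consequently,*
$$\|\theta_t-\theta^\star\|^2\le\frac1w\Big(1-\frac1{6\kappa^3(M)\kappa^4(A)}\Big)^tD_0(w).$$

**Remark 1.** The proof is in Appendix A.1. The printed weight $\nu$ lies in the allowed range exactly when $\kappa(M)/2\le r\le8c^2$. In that case (3) and (4) hold for true gradients as written, even with $2\eta$ in place of $\eta$. The dual iterate always converges at the same rate, because $\|\omega_t-\omega^\star\|^2\le2D_t(r^2)$.

**Remark 2.** The same two inequalities also allow larger steps. Let $H=A^\top M^{-1}A$, $0<\beta\le2/(L+m)$, $\delta=\beta m/2$ and $0<\alpha\le\delta/\lambda_{\max}(H)$. Then
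$$\|\theta_t-\theta^\star\|^2+\frac\alpha\delta\|\omega_t-\bar\omega_t\|_M^2$$
contracts under (1) by the factor $1-\alpha\lambda_{\min}(H)$; see Appendix A.2. At the largest steps this factor is $1-1/\big((\kappa(M)+1)\kappa(H)\big)$, which recovers the iteration complexity of Du et al. (2017).

### A Further Analysis of the Printed Bound

Example 2 violates (4) at $t=1$. For true gradients, this is the only time at which (4) can fail.

**Theorem 2.** *Under Assumptions 1 and 3, run (1) with step-sizes (2) from $\omega_0=0$ and any $\theta_0$. Then, for every $t\ne1$,*
$$\|\theta_t-\theta^\star\|^2\le(1-\eta)^t\|\theta_0-\theta^\star\|^2\le\nu^{-1}(1-\eta)^tD_0(\nu).$$

The proof is in Appendix B. The exception arises because $\omega_0=0$ forces $\theta_1=\theta_0$.

### A Further Analysis under Sampling

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\gamma\lambda\rho_{\max}<1$. There are constants $h_0,C>0$, depending only on the problem, such that for $0<h\le h_0$, GES(λ) with $h$ times the step-sizes (2) satisfies*
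$$\mathbb E[D_t(r^2)]\le2(1-h\eta)^tD_0(r^2)+Ch\qquad\text{for all }t\ge0 .$$

**Remark 3.** The proof is in Appendix C. This is weaker than the printed claim, but Example 1 shows that some additive term is necessary. The condition $\gamma\lambda\rho_{\max}<1$ bounds the trace. Yang et al. use it implicitly in their Appendix D.1.

## Related Works

In this section, we compare the existing proofs of linear convergence for (1); see Table 1.

The closest work is Du and Hu (2019), to whom the step-sizes (2) and the tracking error $\omega_t-\bar\omega_t$ are due. Their Theorem 3.1 contracts the unsquared potential $\nu\|\theta_t-\theta^\star\|+\|\omega_t-\bar\omega_t\|$. This is another way to correct (3), and it covers non-quadratic problems, which we do not treat. Their Theorem 4.1 uses a squared potential for a variance-reduced method.

Their proof of Theorem 3.1 has four propositions: contraction of a "ghost" gradient step, comparison with that step, a bound on the step length in terms of both errors, and a tracking estimate. It then balances two coupled recursions. These steps become shorter for quadratics. Our proof keeps only the tracking estimate and replaces the other three by one identity.

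Du et al. (2017) analyze (1) through its iteration matrix, with different step-sizes. Zhang et al. (2022) bound the eigenvalues for equal step-sizes, which gives an asymptotic rate. Alghunaim and Sayed (2020, Corollary 1) give a concise energy proof by reduction to an alternating method. With $\omega$ as their primal variable, it requires $\beta<1/(L-\alpha\sigma_{\min}^2)$, which excludes (2) whenever $\kappa(M)\ge3/2$.

| Work | Main tool | Stated step-sizes include (2) |
|---|---|---|
| Du et al. (2017) | Spectral analysis | No |
| Du and Hu (2019) | Ghost step and coupled recursions | Yes |
| Alghunaim and Sayed (2020) | Reduction to alternating updates | Not in general |
| Zhang et al. (2022) | Eigenvalue bounds | Not in general |
| Theorem 1 | Polarization identity | Yes |

*Table 1: Proofs of linear convergence for the true-gradient update.*

Our tools are standard. Polarization is the quadratic case of the three-point identity of Chen and Teboulle (1993). Paying for the drift of a best response with a negative term from the descent step is familiar in nested optimization (Chen, Sun, and Yin 2021). Appendix B uses an invariant cone, a common device in dynamical systems.

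Bounds of the form of Theorem 3 are known for linear stochastic approximation (Srikant and Ying 2019; Gupta, Srikant, and Ying 2019). We derive ours from Theorem 1 by the Poisson-equation method (Benveniste, Métivier, and Priouret 1990), and claim no new technique there.

## Conclusion

The printed linear convergence theorem for GES(λ) is false. With true gradients and a correctly scaled weight, it holds for the original step-sizes at a better rate, and it follows from two inequalities. With the original weight and initialization, the true-gradient error bound can fail only at $t=1$. Under sampling, constant step-sizes in general reach only a neighborhood of the solution.

## Appendix A: Linear Convergence

### A.1: Proof of Theorem 1

Put $\varepsilon=\alpha\sigma_{\max}^2/m$. Substituting $\nu=2cr$ into (2), and using $c\ge1$ and $\kappa(M)\ge1$, we get
$$\varepsilon=\frac1{(\kappa(M)+1)(1+2c)}\le\frac16,\qquad \beta m=(2+4c)\varepsilon\le1,\qquad \frac{\alpha\sigma_{\min}^2}L=\frac\varepsilon c\ge2\eta. \tag{5}$$
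Let $x_t=\theta_t-\theta^\star$ and $y_t=\omega_t-\bar\omega_t$. Then $Ax_t=M\bar\omega_t$, and (1) becomes
$$x_{t+1}=x_t-\alpha A^\top\omega_t,\qquad y_{t+1}=(I-\beta M)y_t+d_t, \tag{6}$$
where $d_t=\bar\omega_t-\bar\omega_{t+1}=\alpha M^{-1}AA^\top\omega_t$.

*Primal error.* By polarization,
$$2x_t^\top A^\top\omega_t=2\langle\bar\omega_t,\omega_t\rangle_M=\|\bar\omega_t\|_M^2+\|\omega_t\|_M^2-\|y_t\|_M^2 .$$
Also $\|\bar\omega_t\|_M^2\ge\sigma_{\min}^2\|x_t\|^2/L$ and $\alpha\|A^\top\omega_t\|^2\le\varepsilon m\|\omega_t\|^2$. Expanding the square therefore gives
$$\|x_{t+1}\|^2\le\Big(1-\frac\varepsilon c\Big)\|x_t\|^2+\alpha L\|y_t\|^2-\alpha m(1-\varepsilon)\|\omega_t\|^2. \tag{7}$$

*Tracking error.* Since $\|I-\beta M\|=1-\beta m$, we have $\|y_{t+1}\|\le(1-\beta m)\|y_t\|+\varepsilon\|\omega_t\|$. Convexity of the square, with weights $1-\beta m$ and $\beta m$, gives
$$\|y_{t+1}\|^2\le(1-\beta m)\|y_t\|^2+\frac{\varepsilon}{2+4c}\|\omega_t\|^2. \tag{8}$$

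*Sum.* Add $w$ times (7) to (8). Since $\alpha mr^2=\varepsilon$, the two bounds on $w$ say that $w\alpha m\ge\varepsilon/(4c)$ and $w\alpha L\le4c\varepsilon$.

By the first, the coefficient of $\|\omega_t\|^2$ is nonpositive, because $(1-\varepsilon)(2+4c)=2+4c-\beta m\ge4c$. By the second, the coefficient of $\|y_t\|^2$ is at most $1-2\varepsilon\le1-\varepsilon/c$. Hence
$$D_{t+1}(w)\le(1-\varepsilon/c)D_t(w)\le(1-2\eta)D_t(w).$$
Iterating and using $w\|x_t\|^2\le D_t(w)$ gives the error bound. ∎

### A.2: Proof of Remark 2

Here $\delta\le1/2$ and $\|A^\top M^{-1/2}\|^2=\lambda_{\max}(H)$. Thus $\alpha\|A^\top\omega_t\|^2\le\frac12\|\omega_t\|_M^2$ and $\|d_t\|_M\le\delta\|\omega_t\|_M$. Also $\|\bar\omega_t\|_M^2=x_t^\top Hx_t$. Keeping the $M$-norms in the derivations of (7) and (8), we obtain
$$\|x_{t+1}\|^2\le(1-\alpha\lambda_{\min}(H))\|x_t\|^2+\alpha\|y_t\|_M^2-\tfrac\alpha2\|\omega_t\|_M^2,$$
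$$\|y_{t+1}\|_M^2\le(1-2\delta)\|y_t\|_M^2+\tfrac\delta2\|\omega_t\|_M^2 .$$
Add $\alpha/\delta$ times the second to the first, and use $\alpha\lambda_{\min}(H)\le\delta$. ∎

## Appendix B: Proof of Theorem 2

We use (5) and (6). Let $J=2I-\beta M$ and $N=MJ$. An eigenvalue $\ell\in[m,L]$ of $M$ corresponds to the eigenvalue $\beta(L+m-\ell)$ of $J$, and $\ell(L+m-\ell)\ge Lm$. Therefore
$$N\succeq\beta Lm\,I,\qquad M^{-1}J\preceq\frac{\beta L}mI,\qquad J^2\preceq\frac2mN .$$
The first two bounds give
$$\|d_t\|_N^2\le\frac{\beta L}m\,\alpha^2\sigma_{\max}^4\|\omega_t\|^2\le\varepsilon^2\|\omega_t\|_N^2 .$$

*An invariant cone.* We claim that $\|y_t\|_N\le\|\bar\omega_t\|_N$ for all $t$. Equality holds at $t=0$, since $\omega_0=0$. If the claim holds at $t$, then $\|\omega_t\|_N\le2\|\bar\omega_t\|_N$, so $\|d_t\|_N\le2\varepsilon\|\bar\omega_t\|_N$. Since $M$ commutes with $N$ and $\beta m\ge4\varepsilon$,
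$$\|y_{t+1}\|_N\le(1-\beta m+2\varepsilon)\|\bar\omega_t\|_N\le(1-2\varepsilon)\|\bar\omega_t\|_N\le\|\bar\omega_t-d_t\|_N=\|\bar\omega_{t+1}\|_N .$$
This proves the claim. Squaring it gives $2(Ax_t)^\top J\omega_t\ge\|\omega_t\|_N^2$.

*Two steps at once.* By (1),
$$x_{t+2}=x_t-\alpha A^\top(\omega_t+\omega_{t+1})=x_t-\alpha A^\top(J\omega_t+\beta Ax_t).$$
Expanding the square and using $\alpha\sigma_{\max}^2=\varepsilon m$, we get
$$\begin{aligned}
\|x_{t+2}\|^2&\le\|x_t\|^2-\alpha\|\omega_t\|_N^2-2\alpha\beta\|Ax_t\|^2+2\alpha\varepsilon m\big(\|J\omega_t\|^2+\beta^2\|Ax_t\|^2\big)\\
&\le\|x_t\|^2-\alpha(1-4\varepsilon)\|\omega_t\|_N^2-2\alpha\beta(1-\varepsilon\beta m)\|Ax_t\|^2 .
\end{aligned}$$
By (5) and $\beta\ge1/L$, this is at most $(1-\frac{10}3\eta)\|x_t\|^2\le(1-\eta)^3\|x_t\|^2$.

Since $x_1=x_0$, it follows that $\|x_t\|^2\le(1-\eta)^{3\lfloor t/2\rfloor}\|x_0\|^2$. Finally, $3\lfloor t/2\rfloor\ge t$ for $t\ne1$, and $\nu\|x_0\|^2\le D_0(\nu)$. ∎

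## Appendix C: Proof of Theorem 3

Let $\mathbb E_t$ denote expectation given the history up to $X_t$. The trace is bounded because $\gamma\lambda\rho_{\max}<1$, so $\hat A_t$, $\hat b_t$ and $\hat M_t$ are bounded.

### C.1: Removing the Markov Bias

We construct a bounded adapted process $V_t$ such that
$$\mathbb E_t\big[(\hat A_t,\hat b_t,\hat M_t)+V_{t+1}\big]=(A,b,M)+V_t. \tag{9}$$
By irreducibility, the left kernel of $I-P^\mu$ is spanned by $\xi$. So for every function $f$ on state-action pairs, with mean $\xi(f)$, there is a function $\hat f$ with $\hat f-P^\mu\hat f=f-\xi(f)$. For the component $\hat M_t$, take $f=\phi\phi^\top$ and $V_t=\hat f(X_t)$.

The vector $\mathbb E_t\hat b_t$ and each column of $\mathbb E_t\hat A_t$ have the form $e_tq(X_t)$, where $q$ is $R$ or a column of $(\gamma P^\pi-I)\Phi$. Let $u=(I-\gamma\lambda P^\pi)^{-1}q$ and $f=P^\mu(\phi u)$. The trace recursion gives
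$$\mathbb E_t[e_{t+1}u(X_{t+1})]=\gamma\lambda\,e_t\,(P^\pi u)(X_t)+f(X_t)=e_t\,(u-q)(X_t)+f(X_t).$$
Hence $V_t=e_tu(X_t)+\hat f(X_t)$ satisfies $e_tq(X_t)+\mathbb E_tV_{t+1}=\xi(f)+V_t$. Here $\xi(f)=\Phi^\top\Xi u$ is $b$ or the corresponding column of $A$, which proves (9).

### C.2: Applying Theorem 1

For $z=(x,\omega)$, define the inner-product norm $|z|^2=r^2\|x\|^2+\|\omega-M^{-1}Ax\|^2$. With $z_t=(\theta_t-\theta^\star,\omega_t)$, we have $|z_t|^2=D_t(r^2)$. The algorithm is $z_{t+1}=z_t+hF_t(z_t)$, where
$$F_t(x,\omega)=\big(-\alpha\hat A_t^\top\omega,\ \beta(\hat A_t(x+\theta^\star)+\hat b_t-\hat M_t\omega)\big).$$
Define $F$ and $U_t$ by the same formula, with $(\hat A_t,\hat b_t,\hat M_t)$ replaced by $(A,b,M)$ and by $V_t$ respectively. Then $F$ is linear, while $F_t$ and $U_t$ are affine with bounded coefficients. By (9), $\mathbb E_t[F_t+U_{t+1}]=F+U_t$.

For $0<h\le1$, the argument of Appendix A.1 applies with $\alpha,\beta,\varepsilon$ all multiplied by $h$. It gives
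$$|z+hFz|^2\le(1-2h\eta)|z|^2. \tag{10}$$

Put $\tilde z_t=z_t+hU_t(z_t)$ and $n_t=1+|z_t|$. Below, the implied constants are deterministic and independent of $t$ and $h$. Each of $z_{t+1}$, $\tilde z_t$ and $\tilde z_{t+1}$ is within $O(hn_t)$ of $z_t$. So $\tilde z_{t+1}$ has conditional variance $O(h^2n_t^2)$, and its conditional mean is
$$\mathbb E_t\tilde z_{t+1}=z_t+h\,\mathbb E_t[F_t(z_t)+U_{t+1}(z_t)]+O(h^2n_t)=\tilde z_t+hF\tilde z_t+O(h^2n_t).$$
Together with (10), this gives
$$\mathbb E_t|\tilde z_{t+1}|^2\le(1-2h\eta)|\tilde z_t|^2+O(h^2n_t^2).$$

For small $h$, the estimate $|\tilde z_t-z_t|=O(hn_t)$ implies
$$|z_t|^2\le\sqrt2\,|\tilde z_t|^2+O(h^2),\qquad |\tilde z_t|^2\le\sqrt2\,|z_t|^2+O(h^2). \tag{11}$$
In particular $n_t^2=O(1+|\tilde z_t|^2)$. After decreasing $h_0$ if necessary, we obtain
$$\mathbb E|\tilde z_{t+1}|^2\le(1-h\eta)\,\mathbb E|\tilde z_t|^2+O(h^2).$$
Iterating gives $\mathbb E|\tilde z_t|^2\le(1-h\eta)^t\,\mathbb E|\tilde z_0|^2+O(h)$. Applying (11) at times $t$ and $0$ completes the proof. ∎
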